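# Fully distributed time-varying formation tracking for linear multi-agent systems with equal input bounds: when introspection is necessary

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies time-varying formation (TVF) tracking when the feedback input of each follower obeys the same Euclidean bound as the unknown input of the leader. The agents are identical, linear, stabilizable and strongly observable. Measurements are exact, the directed graph is fixed and rooted at the leader, and the leader's state is bounded. We show that introspective followers, which also measure their own outputs, achieve exponential tracking from the whole null controllable region, without communication or global information. We then determine exactly when relative outputs alone suffice. This is so if and only if the system matrix has no eigenvalue in the open right half-plane, or only one eigenvalue, counted with multiplicity, in the closed right half-plane. In all other cases every protocol based on relative measurements fails from some arbitrarily small initial states, even if it is centralized and is told the leader's input. For agents without exponentially unstable modes, our adaptive protocol is global and also tracks every unbounded leader that could be tracked uniformly with knowledge of its future.

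## 1. Introduction

In TVF tracking, a group of followers maintains a moving shape around a leader. A protocol is called fully distributed if its design uses no global information, such as the number of agents or the Laplacian eigenvalues required in [2]. Jiang, Peng, Wen and Rahmani [1] proposed fully distributed TVF protocols for general linear multi-agent systems (MAS), building on the sequential observers of [4]. Their most general protocol treats a directed graph and a leader whose unknown input is bounded by $\epsilon$. It requires introspective agents, and [1] closes with the problem of removing this requirement.

When the followers' inputs are unrestricted, there are several ways to remove it. Relative outputs and distributed observers are used in [5]. A leader with unknown input is tracked without communication in [6]. The adaptive protocols of [7] attenuate bounded disturbances, without communication when the agents are minimum phase, left-invertible and of relative degree one. These results suggest that introspection is only a convenience of design.

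However, these protocols let a follower use larger inputs than the leader, although the agents are identical. In [1], as in [3], the leader's input is compensated by a term of size $\beta\ge\epsilon$, and an unrestricted stabilizing term is added to it. The global results on saturated agents in [8, 9, 10] concern a leader without input and exclude exponentially unstable modes. The saturated designs known to us for a leader with unknown input and higher-order agents, such as [11], reserve a strict actuator margin for the followers. The same margin appears in Pontryagin's linear pursuit games [12], where the pursuer steers with the geometric difference of the two control sets. For equal sets this difference is a single point.

For single integrators, equal bounds lead to Rado's lion and man problem [13]. In a disc, the lion approaches the man by moving along the radius through him. Besicovitch showed that the man nevertheless avoids exact capture by a sequence of perpendicular runs. We adapt both ideas to linear dynamics and networks, and use them to answer the question of [1] under equal bounds. Under the assumptions of Section 2.2, the contributions are the following.

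- Introspective followers need no actuator margin. They track every bounded leader from the whole null controllable region, at an exponential rate independent of the graph. The agents may be exponentially unstable.
- Without exponentially unstable modes, relative outputs suffice for global exponential tracking. The protocol has continuous inputs and covers both bounded leaders and leaders with an unknown strict margin.
- Among exponentially unstable agents, relative outputs suffice only if there is one unstable mode and all other modes decay. Otherwise even local tracking is impossible, and communication of relative data does not help.
- With two or more exponentially unstable modes, the obstruction is not confined to equal bounds. The whole null controllable region is out of reach without introspection, however small the leader's positive input bound is.

## 2. Preliminaries and model formulation

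### 2.1. Mathematical preliminaries

The norm $\|\cdot\|$ is Euclidean, $\|x\|_Q=(x^TQx)^{1/2}$, and $\operatorname{sat}(x)=x/\max\{1,\|x\|\}$. Inputs are measurable, and relations involving inputs or derivatives hold almost everywhere. The letter $M$ denotes a finite constant that may change from line to line.

The graph $\mathcal G$ has the leader $0$ and the followers $\mathbb F=\{1,\dots,N\}$ as nodes. Its weight $a_{ij}\ge0$ is positive when follower $i$ senses agent $j\ne i$. The graph is *rooted* if it contains a directed spanning tree with root $0$. In that case put
$$
\bar a_{ij}=\frac{a_{ij}}{\sum_{k=0}^Na_{ik}},\qquad \mathcal L=I_N-[\bar a_{ij}]_{i,j\in\mathbb F}.
$$

**Lemma 2.1.** *Let $\mathcal G$ be rooted and $S\subset\mathbb F$. Given vectors $\xi_j$, $j\notin S$, the equations $\xi_i=\sum_{j=0}^N\bar a_{ij}\xi_j$, $i\in S$, have a unique solution. Each $\xi_i$ is a convex combination of the given vectors. In particular, $\mathcal L$ is nonsingular.*

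This is the standard fact that the Markov chain with transition probabilities $\bar a_{ij}$ leaves $S$ with probability one.

For a stabilizable pair $(A,B)$ we use coordinates in which
$$
A=\operatorname{diag}(A_-,A_c,A_+),\qquad B=[B_-^T,B_c^T,B_+^T]^T,\qquad x=(x^-,x^c,x^+).
$$
The eigenvalues of the three blocks have negative, zero and positive real parts, and the block sizes are $n_-,n_c,n_+$. The index $*$ denotes the last two blocks together, so $(A_*,B_*)$ is controllable. The *null controllable region* $\mathcal C$ consists of the states of $\dot x=Ax+B\nu$ that can be driven asymptotically to zero with $\|\nu\|\le1$. Define the compact, convex, symmetric set
$$
\mathcal K=\Big\{-\int_0^\infty e^{-A_+t}B_+\nu(t)\,dt:\ \|\nu(t)\|\le1\Big\}.
$$
The next lemma is classical [14]. We include a proof for the Euclidean bound.

**Lemma 2.2.** *We have $\mathcal C=\mathbb R^{n_-}\times\mathbb R^{n_c}\times\operatorname{int}\mathcal K$, with $\mathcal C=\mathbb R^n$ if $n_+=0$. If $x^+(0)\notin\beta\mathcal K$ and $\|\nu\|\le\beta$, then $x^+$ diverges exponentially.*

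*Proof.* The states of the $*$-block that can be steered to zero in finite time form a convex set $\mathcal R$ containing a neighborhood of zero. Hence $\mathcal R$ is open, and every trajectory tending to zero starts in it. Its support function at $p$ is $\int_0^\infty\|B_*^Te^{-A_*^Tt}p\|dt$. By controllability, the integral over $[t,t+1]$ is at least a fixed positive multiple of $\|e^{-A_*^Tt}p\|$. The support function is therefore infinite if $p^c\ne0$, and it equals that of $\mathcal K$ if $p^c=0$. This proves the first claim. The second follows from $\|e^{-A_+t}x^+(t)\|\ge\operatorname{dist}(x^+(0),\beta\mathcal K)$. ∎

We also use the parametric low-gain matrix of Zhou, Duan and Lin [15],
$$
P(\gamma)=\Big(\int_0^\infty e^{-\gamma t}e^{-A_ct}B_cB_c^Te^{-A_c^Tt}dt\Big)^{-1},\qquad 0<\gamma\le1 .
$$

**Lemma 2.3.** *The matrix $P(\gamma)$ is positive definite, smooth and nondecreasing in $\gamma$. Moreover,*
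$$
PA_c+A_c^TP=-\gamma P+PB_cB_c^TP,\qquad PB_cB_c^TP\le n_c\gamma P,\qquad P\le M\gamma I. \tag{1}
$$

*Proof.* The first sentence follows from the definition, and the identity is the Lyapunov equation for $P^{-1}$. Multiplying it by $P^{-1}$ and taking traces gives $\operatorname{tr}(B_c^TPB_c)=n_c\gamma$, which implies the first inequality.

If the last inequality fails, there are $\gamma_k\to0$ with $\|P(\gamma_k)\|/\gamma_k\to\infty$ and $P(\gamma_k)/\|P(\gamma_k)\|\to\bar P\ne0$. The trace formula gives $\bar PB_c=0$. The first two relations in (1) give $\bar PA_c=-A_c^T\bar P$. Thus $\bar PA_c^kB_c=0$ for all $k$, contradicting controllability. ∎

### 2.2. Model formulation

As in [1], the agents and the formation vectors satisfy
$$
\dot x_i=Ax_i+Bu_i,\quad y_i=Cx_i\quad(0\le i\le N),\qquad \dot h_i=(A+BK_1)h_i\quad(i\in\mathbb F),
$$
where $x_i\in\mathbb R^n$ and $K_1$ is given. Put $h_0=0$, $\bar x_i=x_i-h_i$ and $\nu_i=u_i-K_1h_i$. Then $\dot{\bar x}_i=A\bar x_i+B\nu_i$. We call $\nu_i$ the *feedback input*. It is the whole input when $K_1h_i=0$, for example in consensus tracking. The tracking error is $\tilde x_i=\bar x_i-x_0$.

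**Assumption 2.4.** $(A,B)$ is stabilizable, and $\begin{bmatrix}A-zI&B\\C&0\end{bmatrix}$ has full column rank for every $z\in\mathbb C$.

**Assumption 2.5.** The graph $\mathcal G$ is fixed and rooted.

**Assumption 2.6.** $\|u_0\|\le\epsilon$, and $x_0$ is bounded. No bound on $x_0$ is known to the followers.

The followers must obey $\|\nu_i\|\le\epsilon$. By rescaling the input, **we take $\epsilon=1$**.

Follower $i$ knows its own weights and its desired offsets, and measures
$$
\zeta_i=\sum_{j=0}^N\bar a_{ij}\big(y_i-y_j-C(h_i-h_j)\big).
$$
It is *introspective* if it also measures $y_i$. Define
$$
m_i=\sum_{j=0}^N\bar a_{ij}\bar x_j,\qquad \bar\nu_i=\sum_{j=0}^N\bar a_{ij}\nu_j,\qquad e_i=\bar x_i-m_i .
$$
Then $\|\bar\nu_i\|\le1$ and
$$
\dot e_i=Ae_i+B(\nu_i-\bar\nu_i),\qquad \zeta_i=Ce_i,\qquad e=(\mathcal L\otimes I_n)\tilde x. \tag{2}
$$

The rank condition in Assumption 2.4 says that $B$ has a left inverse $B^\dagger$ and that the agents are *strongly observable*. That is, the output on any interval of positive length determines the state on that interval, whatever the input [16, 17]. Hence at every $t>0$ follower $i$ knows $e_i$ on $[0,t]$, and an introspective follower also knows $\bar x_i$. In general this reconstruction differentiates the outputs. The condition holds in both examples of [1].

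**Definition 1.** A *protocol* is a causal rule that computes $\nu_i$, with $\|\nu_i\|\le1$, from the measurements of follower $i$ and gives unique closed-loop solutions. It is the same for all followers and depends only on $(A,B,C)$. It *solves the equal-bound tracking problem* if
$$
\lim_{t\to\infty}\|y_i-y_0-Ch_i\|=0,\qquad i\in\mathbb F, \tag{3}
$$
for every $N$, every graph and leader satisfying Assumptions 2.5 and 2.6, and all $\bar x_i(0)\in\mathcal C$.

Condition (3) is equivalent to $\tilde x_i\to0$. Indeed, (3) and the boundedness of the inputs make $\tilde x_i$ bounded. Every limit of its time shifts is then a trajectory with zero output, and so is zero.

**Remark 1.** Neither the region nor the bound can be improved. The leader may rest at the origin, so $\bar x_i(0)\in\mathcal C$ is necessary. The leader may also move periodically under a square wave of norm one and small half-period $\vartheta$. If $\tilde x_i\to0$, then $\int_t^{t+\vartheta}(\nu_i-u_0)\to0$, which excludes $\|\nu_i\|\le\beta<1$. Some restriction on the leader's motion is needed too, since a single integrator with $u_0\equiv1$ cannot be approached from behind.

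## 3. Main results

The results of this section combine into the following classification.

**Theorem 3.1.** *Suppose that Assumption 2.4 holds.*

1. *The equal-bound tracking problem is solvable by introspective followers.*
2. *It is solvable by non-introspective followers if and only if*
$$
n_+=0\qquad\text{or}\qquad(n_+,n_c)=(1,0). \tag{4}
$$

*In each solvable case, exponential convergence is achievable.*

Section 3.1 constructs an inner loop, and Section 3.2 uses it to prove part 1. Sections 3.3 and 3.4 treat the two cases of (4). Section 3.5 proves that (4) is necessary.

### 3.1. Reproducing a fraction of the neighbors' input

Copying $\bar\nu_i$ may use all of a follower's authority. We therefore aim at the input $(1-\mu_i)\bar\nu_i+\mu_iv_i$, where $\|v_i\|\le1$ and the fraction $\mu_i$ tends to zero. The following loop produces this input in an integral sense, without measuring $\bar\nu_i$:
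$$
\begin{aligned}
\nu_i&=\mu_iv_i-(1-\mu_i)\operatorname{sat}(s_i/\sigma_i),\qquad s_i=(1-\mu_i)B^\dagger\hat e_i+q_i,\\
\dot q_i&=-2\lambda s_i+\mu_i(\nu_i-v_i)-\kappa_i\mu_iB^\dagger\hat e_i-(1-\mu_i)B^\dagger A\hat e_i,\\
\dot\mu_i&=-\kappa_i\mu_i,\qquad \dot\sigma_i=-\lambda\sigma_i,\qquad \eta_i=(\hat e_i-Bs_i)/\mu_i .
\end{aligned} \tag{5}
$$
Here $\lambda>0$, and initially $0<\mu_i\le1$ and $\sigma_i>0$. The signals $v_i$ and $\kappa_i$ will be chosen with $\|v_i\|\le1$ and $0\le\kappa_i\le\lambda/2$. Thus $\|\nu_i\|\le1$. The saturation term is a boundary-layer form of the unit-vector feedback of [1, 3].

Under Assumption 2.4 we take $\hat e_i=e_i$. More generally, we call $\hat e_i$ an *exponential estimate* if $\hat e_i-e_i$ is a $C^1$ function of time, independent of the inputs, which together with its derivative is $O(e^{-\lambda t})$. Then
$$
\dot{\hat e}_i=A\hat e_i+B(\nu_i-\bar\nu_i)+\delta_i,\qquad \delta_i=O(e^{-\lambda t}).
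$$

**Lemma 3.2.** *Let $\hat e_i$ be an exponential estimate and $\|\bar\nu_i\|\le1$. Along (5), $s_i=O(e^{-\lambda t})$ and*
$$
\dot\eta_i=(A+\kappa_iI)\eta_i+B(v_i-\bar\nu_i)+f_i,\qquad f_i=O(e^{-\lambda t/2}). \tag{6}
$$
*If $\hat e_i=e_i$ and $s_i$ starts at zero, then $\|s_i\|\le\sigma_i$ and $f_i=(A+2\lambda I)Bs_i/\mu_i$.*

*Proof.* Omit the index $i$. Differentiating $s$ gives
$$
\dot s=-2\lambda s+\nu-(1-\mu)\bar\nu-\mu v+(1-\mu)B^\dagger\delta. \tag{7}
$$
The three middle terms equal $-(1-\mu)(\operatorname{sat}(s/\sigma)+\bar\nu)$. Their inner product with $s$ is nonpositive when $\|s\|\ge\sigma$. Hence, whenever $\|s\|>\sigma$,
$$
\frac d{dt}(\|s\|-\sigma)\le-2\lambda(\|s\|-\sigma)+\|B^\dagger\delta\| .
$$
This proves both bounds on $s$. Differentiating $\eta$ and using (7) gives (6), with
$$
f=\mu^{-1}\big[(A+2\lambda I)Bs+\delta-(1-\mu)BB^\dagger\delta\big].
$$
Finally, $\kappa\le\lambda/2$ gives $\mu^{-1}=O(e^{\lambda t/2})$. ∎

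Since $\hat e_i=\mu_i\eta_i+Bs_i$, it suffices to keep $\eta_i$ bounded while $\mu_i$ decays. For this weaker task, $v_i$ has the full authority.

### 3.2. Directed formation tracking with introspective agents

Choose $K_2$, $Q>0$ and $\lambda>0$ such that
$$
Q(A+BK_2)+(A+BK_2)^TQ\le-2\lambda Q,\qquad K_2^TK_2\le Q .
$$
The second inequality is obtained by scaling $Q$. Choose $\bar\sigma>0$ with $\bar\sigma\|Q^{1/2}(A+2\lambda I)B\|\le\lambda/4$.

The protocol has two stages. First, follower $i$ steers its own state into the ellipsoid $\|\bar x_i\|_Q\le1$, for example in minimum time. Since $\bar x_i(0)\in\mathcal C$, it arrives at a finite time $t_i\ge0$. It then starts (5) with $\hat e_i=e_i$, $\mu_i(t_i)=1$, $q_i(t_i)=0$, $\sigma_i(t_i)=\bar\sigma$, and
$$
w_i=\bar x_i-e_i+\eta_i,\qquad v_i=\operatorname{sat}(K_2w_i),\qquad \kappa_i=\frac{\lambda}{4(1+\|\eta_i\|_Q)}. \tag{8}
$$
The times $t_i$ need not be coordinated.

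**Theorem 3.3.** *Suppose that Assumptions 2.4–2.6 hold and all $\bar x_i(0)\in\mathcal C$. Put $\bar t=\max_it_i$ and*
$$
R=\max\Big\{1+\bar\sigma\|Q^{1/2}B\|,\ \sup_t\|x_0(t)\|_Q\Big\}.
$$
*Under the above protocol, for $t\ge\bar t$,*
$$
\|\bar x_i(t)\|_Q\le R,\qquad \|e_i(t)\|_Q\le2R\exp\Big(-\frac{\lambda(t-\bar t)}{4(2+R)}\Big). \tag{9}
$$
*Consequently $\tilde x\to0$ exponentially, at a rate independent of $N$ and $\mathcal G$.*

*Proof.* The inputs and $s_i$ are bounded, and $\mu_i,\sigma_i$ stay away from zero on finite intervals. The equations (5), (8) are locally Lipschitz, so the solution is unique and global.

For $t\ge t_i$, Lemma 3.2 gives $\|s_i\|/\mu_i\le\sigma_i/\mu_i\le\bar\sigma$, and hence $\|f_i\|_Q\le\lambda/4$. We have $w_i=m_i+\eta_i$ and $\dot m_i=Am_i+B\bar\nu_i$. The unknown input therefore cancels:
$$
\dot w_i=Aw_i+Bv_i+\kappa_i\eta_i+f_i,\qquad w_i(t_i)=\bar x_i(t_i).
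$$
When $\|w_i\|_Q=1$, we have $v_i=K_2w_i$ and $\frac d{dt}\|w_i\|_Q\le-\lambda+\lambda/4+\lambda/4<0$. Thus $\|w_i\|_Q\le1$ for all $t\ge t_i$, whatever the neighbors do.

By the definition of $\eta_i$,
$$
\bar x_i=(1-\mu_i)m_i+\mu_i\bar w_i,\qquad \bar w_i=w_i+Bs_i/\mu_i,\qquad\|\bar w_i\|_Q\le R. \tag{10}
$$
Fix $t\ge\bar t$ and let $i$ maximize $\|\bar x_i(t)\|_Q$ over $0\le i\le N$. If this maximum exceeded $R$, then $i\ne0$, and (10) with $\mu_i>0$ would give $\|\bar x_i\|_Q<\|\bar x_i\|_Q$. This proves the first bound in (9).

It follows that $\|\eta_i\|_Q=\|w_i-m_i\|_Q\le1+R$, so $\kappa_i\ge\lambda/(4(2+R))$. Since $e_i=\mu_i(\bar w_i-m_i)$, the second bound follows. Lemma 2.1 and (2) give the convergence of $\tilde x$. ∎

**Remark 2.** Equation (10) extends the lion's radial strategy [13]. The follower moves along the segment from a point near the origin to the mean of its neighbors. Introspection is used to locate the origin.

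### 3.3. Non-introspective tracking without exponentially unstable modes

Let $n_+=0$. The follower can no longer compute $w_i$, and must use $\eta_i$ instead. We make the difference harmless by an adaptive low gain. This also allows a larger class of leaders.

**Definition 2.** A leader with $\|u_0\|\le1$ *has slack* if there is a trajectory $\dot x^a=Ax^a+Bu^a$ such that $\sup_t\|u^a(t)\|<1$ and $x_0-x^a$ is bounded.

Every bounded leader has slack, with $x^a=0$. So does every leader with a strict margin, with $x^a=x_0$. The followers do not know $x^a$.

We complete (5) by
$$
\begin{aligned}
\psi_i&=B_c^TP(\gamma_i)\eta_i^c,& v_i&=-\operatorname{sat}(\psi_i/\gamma_i),\\
Z_i&=\sqrt{\gamma_i}\,(\eta_i^c)^TP(\gamma_i)\eta_i^c,&\chi_i&=\max\{Z_i-1,0\},\\
\dot\gamma_i&=-\chi_i\gamma_i,&\kappa_i&=\min\{\lambda/2,(\gamma_i+\chi_i)/8\},
\end{aligned} \tag{11}
$$
where $0<\gamma_i(0)\le1$. If $n_c=0$, then $\psi_i$ and $Z_i$ are zero. The form of $v_i$ follows the low-and-high gain method [18].

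**Theorem 3.4.** *Let $(A,B)$ be stabilizable, with $B$ of full column rank and $n_+=0$. Suppose that Assumption 2.5 holds, that each $\hat e_i$ is an exponential estimate, and that the leader has slack. Then (5), (11) has a unique global solution for all initial agent states and all $q_i(0)$. The inputs $\nu_i$, $i\in\mathbb F$, are continuous with $\|\nu_i\|\le1$. Each $\gamma_i$ converges to a positive limit, and $\tilde x\to0$ exponentially.*

*Proof.* The closed loop is locally Lipschitz in its state, so it has a unique maximal solution. Constants may depend on this solution. We omit the index $i$ when only one follower is involved.

*Step 1: $Z$ is bounded.* Put $V=(\eta^c)^TP\eta^c$. Since $P(\gamma(t))$ is nonincreasing in $t$, (1) and (6) give
$$
\dot V\le-\gamma V+\|\psi\|^2+2\kappa V+4\|\psi\|+M\sqrt V,\qquad\|\psi\|^2\le n_c\gamma V .
$$
Using $2\kappa\le(\gamma+\chi)/4$ and $\gamma\le1$, we obtain
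$$
\dot Z=\sqrt\gamma\,\dot V-\tfrac12\chi Z\le\big(n_c-\tfrac14\chi\big)Z+M\sqrt Z .
$$
The right side is negative for large $Z$, so $Z$ and $\chi$ are bounded. Hence $\gamma,\mu,\sigma$ stay away from zero on finite intervals. The inputs and $s$ are bounded, so the solution is global.

*Step 2: every $\mu_i$ tends to zero.* If $\int_0^\infty\chi<\infty$, then $\gamma$ has a positive limit. In either case, therefore, $\int_0^\infty(\gamma+\chi)=\infty$. Since $\gamma+\chi$ is bounded, $\kappa$ is at least a positive multiple of it. Thus $\mu\to0$.

*Step 3: elimination of the network.* By (7) and Step 2, for every $i\in\mathbb F$,
$$
\sum_{j=1}^N\mathcal L_{ij}(\nu_j-u_0)=\nu_i-\bar\nu_i=\dot s_i+o(1).
$$
Inverting $\mathcal L$ gives $\bar\nu_i-u_0=\dot{\bar s}_i+o(1)$. Here $\bar s_i$ is a fixed linear combination of $s_1,\dots,s_N$, so $\bar s_i=O(e^{-\lambda t})$. For one follower define
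$$
\varrho=(x_0-x^a+B\bar s)^c,\qquad w=\eta^c+\varrho,\qquad\tilde u=u^a+\bar\nu-u_0-\dot{\bar s}.
$$
Then $\varrho$ is bounded, and $\|\tilde u\|\le1-d$ for some $d>0$ and all large $t$. From (6),
$$
\dot w=A_cw+\kappa(w-\varrho)+B_c(v-\tilde u)+\tilde f,\qquad \tilde f=f^c-A_cB_c\bar s=O(e^{-\lambda t/2}). \tag{12}
$$

*Step 4: $\gamma$ has a positive limit.* Suppose that $\gamma\to0$. Put $Y=w^TPw$ and $\varphi=B_c^TPw$. By (1),
$$
\|\varphi-\psi\|\le M\gamma,\qquad\varrho^TP\varrho\le M\gamma,\qquad\|\psi\|^2\le n_c\sqrt\gamma\,Z\to0 .
$$
Hence $\|\varphi\|\le2d$ for large $t$. Also $\psi^Tv\le-\|\psi\|+\gamma$. For large $t$ we therefore have
$$
\|\varphi\|^2+2\varphi^T(v-\tilde u)\le\|\varphi\|^2-2d\|\varphi\|+M\gamma\le M\gamma .
$$
Furthermore,
$$
2\kappa w^TP(w-\varrho)\le3\kappa Y+\kappa\varrho^TP\varrho\le\tfrac38(\gamma+\chi)Y+M\gamma .
$$
Combining these estimates with (1) and (12) gives
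$$
\dot Y\le-\tfrac58\gamma Y+\tfrac38\chi Y+M\gamma+Me^{-\lambda t/2}(1+Y).
$$
For $\hat Y=\gamma^{3/8}Y$ the term containing $\chi$ cancels:
$$
\dot{\hat Y}\le\gamma\big(M-\tfrac58\hat Y\big)+Me^{-\lambda t/2}(1+\hat Y).
$$
The first term is nonpositive for large $\hat Y$, and $e^{-\lambda t/2}$ is integrable. So $\hat Y$ is bounded, and
$$
Z\le2\sqrt\gamma\,(Y+\varrho^TP\varrho)\le M\gamma^{1/8}\to0 .
$$
Then $\chi$ is eventually zero and $\gamma$ is eventually a positive constant, a contradiction.

*Step 5: convergence.* By Steps 1 and 4, $\eta^c$ is bounded and $\kappa$ has a positive lower bound. Thus $\mu$ and $\mu\eta^c$ decay exponentially. So does $\mu\eta^-$, because
$$
\frac d{dt}(\mu\eta^-)=A_-(\mu\eta^-)+\mu\big(B_-(v-\bar\nu)+f^-\big).
$$
Hence $\hat e_i=\mu_i\eta_i+Bs_i$ and $e_i$ decay exponentially. Lemma 2.1 and (2) complete the proof. ∎

The next result shows that slack covers every leader that can be tracked uniformly, even by a follower who knows the future.

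**Proposition 3.5.** *Let $\|u_0\|\le1$. Suppose there is $T>0$ with the following property. For every $t_0\ge0$ and $\|\xi(t_0)\|\le1$, some input with $\|\nu\|\le1$ steers $\dot\xi=A\xi+B(\nu-u_0)$ to $\|\xi(t_0+T)\|\le1/2$. Then the leader has slack.*

*Proof.* Choose $d>0$ with $d\int_0^T\|e^{At}B\|dt\le1/2$. Consider $\dot\xi=A\xi+B(\nu-(1+d)u_0)$ with $\xi(0)=0$. By superposition and induction, $\nu$ can be chosen with $\|\nu\|\le1$ and $\|\xi(kT)\|\le1$ for all $k$. Then $x^a=x_0+\xi/(1+d)$ has input $\nu/(1+d)$, and $x_0-x^a$ is bounded. ∎

**Remark 3.** Theorem 3.4 can be used without differentiating outputs. If $\operatorname{rank}CB=\operatorname{rank}B$ and the invariant zeros are stable, the unknown input observer of [16] supplies an exponential estimate. If all agents, including the leader, transmit $\nu_j$ to those who sense them, detectability suffices. One then uses
$$
\dot{\hat e}_i=A\hat e_i+B(\nu_i-\bar\nu_i)+F(C\hat e_i-\zeta_i)
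$$
with $A+FC$ Hurwitz. In both cases $\lambda$ is chosen below the decay rate of the observer.

### 3.4. Non-introspective tracking with a single unstable mode

Let $(n_+,n_c)=(1,0)$, and write $A_+=a>0$ and $B_+=b^T\ne0$. Let $t_i$ be the first time at which $e_i^+=0$. The protocol is
$$
\nu_i=\begin{cases}-\operatorname{sign}(e_i^+)\,b/\|b\|,&t<t_i,\\-s_i/\|s_i\|,&t\ge t_i,\end{cases}\qquad s_i=B^\dagger\Big(e_i(t)-e_i(t_i)-\int_{t_i}^tAe_i\Big). \tag{13}
$$
As usual for sliding modes, $\nu_i$ may take any value in the unit ball when $s_i=0$.

**Theorem 3.6.** *Suppose that Assumptions 2.4–2.6 hold, $(n_+,n_c)=(1,0)$, and all $\bar x_i(0)\in\mathcal C$. Then (13) has a unique solution, all $t_i$ are finite, and $\tilde x\to0$ exponentially.*

*Proof.* After $t_i$ we have $\dot s_i=\nu_i-\bar\nu_i$, so $\|s_i\|$ cannot increase. Thus $s_i=0$, $\nu_i=\bar\nu_i$ and $e_i^+=0$ from then on. By Lemma 2.1, the equations $\nu_i=\bar\nu_i$ determine the inputs of the followers that have switched, and these inputs lie in the unit ball. There are at most $N$ switches, so the solution exists and is unique.

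Write $z_i=\bar x_i^+$. By Lemma 2.2, $|z_i(0)|<\|b\|/a$ for $i\in\mathbb F$. A follower that never switches therefore has $z_i\to-\infty$ if $e_i^+>0$, and $z_i\to+\infty$ if $e_i^+<0$.

Suppose that the first case occurs. Consider the agents that minimize $z_j$ at a sufficiently late time, after all switches. The leader is not among them, and neither is a follower with $e_j^+<0$. A follower with $e_j^+>0$ is not among them either, since it lies above the mean of its neighbors. Every minimizer thus has $e_j^+=0$, so all agents that it senses are minimizers. Tracing a path back to the leader gives a contradiction. The second case is symmetric.

After the last switch, $\dot e_i=Ae_i$ and $e_i^+=0$ for all $i$. Since $A_-$ is Hurwitz, the claim follows from (2). ∎

### 3.5. Necessity of introspection

We now give the followers much more information than Definition 1 allows. A *relative strategy with bound $\beta$* assigns inputs with $\|\nu_i\|\le\beta$ to each pair $(\tilde x(0),u_0)$. The inputs on $[0,t]$ may depend on all of $\tilde x(0)$ and on $u_0$ on $[0,t]$.

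Every non-introspective protocol defines such a strategy, because its measurements are functions of $\tilde x$, and
$$
\dot{\tilde x}_i=A\tilde x_i+B(\nu_i-u_0).
$$
So does a central controller that knows the graph, all relative states and the current leader input. The only information withheld is an absolute measurement, by a follower or by the leader.

**Theorem 3.7.** *Let $(A,B)$ be stabilizable, with $n_+\ge1$ and $n_++n_c\ge2$, and let $r>0$.*

1. *For every relative strategy with bound $1$, there are a leader satisfying Assumption 2.6 and initial states with $\|\bar x_i(0)\|<r$, $0\le i\le N$, such that $\tilde x_1\not\to0$.*
2. *If $n_+\ge2$, there is $\beta>1$, depending only on $(A,B,r)$, such that the same holds for every relative strategy with bound $\beta$. Moreover, the leader can be chosen so that $x_0\to0$ while $\bar x_1$ diverges exponentially.*

*Proof.* Let $J$ denote the block $+$ if $n_+\ge2$, and the block $*$ otherwise. It is controllable and has dimension at least two. Give all followers the same initial error, with $\|\tilde x_1(0)\|<r/2$ and $\tilde x_1^J(0)\ne0$. It suffices to construct a suitable leader with $\|x_0(0)\|<r/2$.

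Choose $T>0$ such that $e^{-A_+T}\mathcal K$ lies in the ball of radius $r/4$. Then choose an integer $\ell$ with
$$
\frac T{\sqrt\ell}\max_{0\le t\le T}\|e^{-A_Jt}B_J\|<\frac r4 . \tag{14}
$$

*Step 1: the leader avoids exact capture until time $T$.* We adapt Besicovitch's perpendicular runs [13]. Put $\tau_k=kT/\ell$ and $\xi_k=e^{-A_J\tau_k}\tilde x_1^J(\tau_k)$. By causality, $\xi_k$ is determined by $u_0$ on $[0,\tau_k]$. Choose a unit vector $p_k\perp\xi_k$, and on $[\tau_k,\tau_{k+1})$ set
$$
u_0=-g_k/\|g_k\|,\qquad g_k(t)=B_J^Te^{-A_J^Tt}p_k .
$$
By controllability, $g_k$ has only finitely many zeros there. If $\|\nu_1\|\le1$, then
$$
p_k^T\xi_{k+1}=\int_{\tau_k}^{\tau_{k+1}}\big(g_k^T\nu_1+\|g_k\|\big)dt\ge0 .
$$
Equality forces $\nu_1=u_0$ on the interval, and then $\xi_{k+1}=\xi_k$. In either case, $\xi_k\ne0$ implies $\xi_{k+1}\ne0$. Hence $\tilde x_1^J(T)\ne0$.

This conclusion is uniform. There are $c>0$ and $\beta_1>1$ such that
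$$
\|\tilde x_1^J(T)\|\ge c \tag{15}
$$
for all inputs with $\|\nu_1\|\le\beta_1$ and all choices of unit vectors $p_k\perp\xi_k$. Otherwise, take a sequence with bounds tending to one and $\tilde x_1^J(T)\to0$. Along a subsequence, each $p_k$ converges and $\nu_1$ converges weakly in $L^2$. Then $u_0$ converges almost everywhere and each $\xi_k$ converges. The limit has $\|\nu_1\|\le1$, $p_k\perp\xi_k$ and $\xi_\ell=0$, which was just excluded.

The sign of $p_k$ is still free. Reversing it reverses $D_k=\int_{\tau_k}^{\tau_{k+1}}e^{-A_Jt}B_Ju_0\,dt$. Choose it so that $D_k^T(D_0+\dots+D_{k-1})\le0$. By (14), the sum $D=\sum_kD_k$ satisfies
$$
\|D\|\le\Big(\sum_k\|D_k\|^2\Big)^{1/2}<\frac r4,\qquad x_0^J(0)=e^{-A_JT}x_0^J(T)-D. \tag{16}
$$
We have not yet chosen $x_0(0)$, and the followers' inputs do not depend on it.

*Step 2: a late error in the unstable block can be fatal.* Suppose that, under some continuation of $u_0$, there is a time $T_1\ge T$ at which $\xi=\tilde x_1^+(T_1)$ satisfies
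$$
\|\xi\|>(\beta-1)\max_{\omega\in\mathcal K}\|\omega\|. \tag{17}
$$
Put $H=\max_{\omega\in\mathcal K}\xi^T\omega$. By (17), $H+\|\xi\|^2>\beta H$. So there is $\omega\in\operatorname{int}\mathcal K$ with $\omega+\xi\notin\beta\mathcal K$.

Set $x_0^-(0)=0$ and $x_0^c(0)=0$, and choose $x_0^+(0)$ so that $x_0^+(T_1)=\omega$. Then $x_0(T_1)\in\mathcal C$. After $T_1$, let $u_0$ drive the leader to zero. By Lemma 2.2, $x_0^+(T)\in\mathcal K$, so (16) gives $\|x_0(0)\|<r/2$. On the other hand, $\bar x_1^+(T_1)=\omega+\xi\notin\beta\mathcal K$. By Lemma 2.2, this follower diverges exponentially.

If $n_+\ge2$, then (15) gives (17) with $T_1=T$ for all $\beta$ sufficiently close to one. This proves part 2, and part 1 in this case.

*Step 3: the case $n_+=1$, $n_c\ge1$, $\beta=1$.* Write $B_+=b^T$. After $T$, let $u_0$ alternate between $b/\|b\|$ and $-b/\|b\|$ with half-period $\vartheta$. For small $\vartheta$, the state
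$$
x_0^*(T)=-(I+e^{A_*\vartheta})^{-1}\int_0^\vartheta e^{A_*t}B_*\frac b{\|b\|}\,dt \tag{18}
$$
is well defined, is $O(\vartheta)$, and satisfies $x_0^*(T+\vartheta)=-x_0^*(T)$. Fix $\vartheta$ so small that $\|e^{-A_*T}x_0^*(T)\|<r/4$. With $x_0^-(0)=0$, the leader defined by (18) is bounded, and $\|x_0(0)\|<r/2$ by (16).

If $\tilde x_1^+(T_1)\ne0$ for some $T_1\ge T$, we use the leader of Step 2 instead. Otherwise $b^T(\nu_1-u_0)=0$ after $T$. Since $u_0=\pm b/\|b\|$ and $\|\nu_1\|\le1$, this forces $\nu_1=u_0$. By Step 1, $\tilde x_1^c(T)\ne0$. Therefore $\tilde x_1^c(t)=e^{A_c(t-T)}\tilde x_1^c(T)$ does not tend to zero. ∎

The set $\mathcal C$ contains a neighborhood of zero, and the hypotheses on $n_+,n_c$ in Theorem 3.7 are the negation of (4). Theorems 3.3, 3.4, 3.6 and 3.7 therefore prove Theorem 3.1.

For $n_+\ge2$, no margin restores the whole region.

**Theorem 3.8.** *Let $(A,B)$ be stabilizable, with $n_+\ge2$, and let $0<\theta\le1$. No relative strategy with bound $1$ achieves $\tilde x\to0$ for all $\bar x_i(0)\in\mathcal C$ and all bounded leaders with $\|u_0\|\le\theta$.*

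*Proof.* For $\xi\in\partial\mathcal K$, choose an outer normal $p\ne0$ and put $g(t)=B_+^Te^{-A_+^Tt}p$. Then $p^T\xi=\int_0^\infty\|g\|dt$. Any input on $[0,1]$ with $\|\nu\|\le1$ that takes $\xi$ into $\mathcal K$ extends to one with $\xi=-\int_0^\infty e^{-A_+t}B_+\nu\,dt$. This forces $\nu=-g/\|g\|$. So there is exactly one such input $\nu^\xi$ on $[0,1]$. It has norm one, and $\nu^{-\xi}=-\nu^\xi$.

Suppose that a successful strategy exists. Fix $\xi\in\partial\mathcal K$, and let $\tilde x_i(0)=(0,0,\xi)$ and $u_0=0$ on $[0,1]$. Let $x_0(0)=(0,0,\omega)$, with $\omega$ in the open neighborhood $\mathcal O=\theta e^{-A_+}\operatorname{int}\mathcal K$ of zero. After time $1$, each such leader can be driven to zero with $\|u_0\|\le\theta$.

The response $\nu_1$ on $[0,1]$ does not depend on $\omega$. By Lemma 2.2, it must take $\xi+\omega$ into $\mathcal K$ whenever $\xi+\omega\in\operatorname{int}\mathcal K$. By continuity, the same holds when $\xi+\omega\in\partial\mathcal K$. Hence $\nu^{\xi'}=\nu_1$ for all $\xi'\in\partial\mathcal K\cap(\xi+\mathcal O)$.

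Thus $\xi\mapsto\nu^\xi$ is locally constant. Since $n_+\ge2$, the boundary $\partial\mathcal K$ is connected, so the map is constant. This contradicts $\nu^{-\xi}=-\nu^\xi$. ∎

**Remark 4.** The solvability results remain valid for a strictly weaker leader. Together with Theorem 3.8, they decide that problem too, except when $n_+=1$ and $n_c\ge1$. We leave this case open.

**Remark 5.** The impossibility proofs use the strict convexity of the Euclidean ball, and so they include ordinary saturation of a scalar input. Componentwise limits on several inputs can behave differently. For $A=B=C=I$, they split the problem into scalar channels, each covered by Theorem 3.6.

## 4. Examples

The following examples are analytical.

**Example 1.** The feedback-linearized vehicles of [1] are planar double integrators. Position outputs satisfy Assumption 2.4, and $n_+=0$. Writing $\eta_i=(\eta_{i1},\eta_{i2})$ for the position and velocity parts, we obtain
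$$
P(\gamma)=\begin{bmatrix}\gamma^3&\gamma^2\\\gamma^2&2\gamma\end{bmatrix}\otimes I_2,\qquad v_i=-\operatorname{sat}(\gamma_i\eta_{i1}+2\eta_{i2}).
$$
By Theorem 3.4, the rotating formation is attained from all initial states around every leader with bounded state. The leader may accelerate at its limit at all times. Apart from the feedforward $K_1h_i$, no follower exceeds that limit. The feedback linearization itself still uses each vehicle's heading and speeds.

**Example 2.** Let $\dot x_i=x_i+u_i$ and $y_i=x_i$ in $\mathbb R^n$. Then $\mathcal C$ is the open unit ball, and introspective followers track from all of it for every $n$. Non-introspective followers do the same for $n=1$. For $n\ge2$, they can be made to diverge from arbitrarily small initial states.

**Example 3.** The linearized inverted pendulum $\ddot\phi=\phi-u$ with output $\phi$ has $(n_+,n_c)=(1,0)$. Relative angles therefore suffice. Now include the cart, $\ddot z=u$, with output $(z,\phi)$. Assumption 2.4 still holds, but $(n_+,n_c)=(1,2)$. Such agents can follow every bounded leader of their own kind if they are introspective. With relative measurements alone, they cannot do so even locally.

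## 5. Conclusion

For stabilizable and strongly observable agents with equal Euclidean input bounds, we have determined when TVF tracking of a bounded leader requires introspection. It can be removed exactly when there is no exponentially unstable mode, or when one such mode is the only mode that does not decay. Whenever the problem is solvable, it is solvable exponentially from the whole null controllable region, on every fixed rooted digraph and without communication.

The protocols rely on exact measurements, and their inner loops use a shrinking boundary layer or a sliding mode. The best accuracy under measurement noise and the case left open in Remark 4 remain to be determined.

## References

[1] W. Jiang, Z. Peng, G. Wen, A. Rahmani, A unified framework of fully distributed adaptive output time-varying formation control for linear multi-agent systems: an observer viewpoint, arXiv:1803.08989 (2018).

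[2] X. Dong, G. Hu, Time-varying formation control for general linear multi-agent systems with switching directed topologies, Automatica 73 (2016) 47–55.

[3] Z. Li, X. Liu, W. Ren, L. Xie, Distributed tracking control for linear multiagent systems with a leader of bounded unknown input, IEEE Transactions on Automatic Control 58 (2013) 518–523.

[4] Y. Lv, Z. Li, Z. Duan, J. Chen, Fully distributed adaptive output feedback protocols for linear multi-agent systems with directed graphs: a sequential observer design approach, arXiv:1511.01297 (2015).

[5] Y. Lv, Z. Li, Z. Duan, Distributed adaptive consensus protocols for linear multi-agent systems over directed graphs with relative output information, IET Control Theory & Applications 12 (2018) 613–620.

[6] Y. Lv, G. Wen, T. Huang, Z. Duan, Adaptive attack-free protocol for consensus tracking with pure relative output information, Automatica 117 (2020).

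[7] A. A. Stoorvogel, A. Saberi, D. Nojavanzadeh, Scale-free δ-level coherent output synchronization of multi-agent systems with adaptive protocols and bounded disturbances, arXiv:2602.10523 (2026).

[8] Z. Meng, Z. Zhao, Z. Lin, On global leader-following consensus of identical linear dynamic systems subject to actuator saturation, Systems & Control Letters 62 (2013) 132–142.

[9] Z. Zhao, Z. Lin, Global leader-following consensus of a group of general linear systems using bounded controls, Automatica 68 (2016) 294–304.

[10] Z. Liu, D. Nojavanzadeh, A. Saberi, A. A. Stoorvogel, Scale-free linear observer-based protocol design for global regulated state synchronization of homogeneous multi-agent systems with non-introspective agents subject to input saturation, arXiv:2004.13479 (2020).

[11] J. Fu, Q. Wang, J. Wang, Robust finite-time consensus tracking for second-order multi-agent systems with input saturation under general directed communication graphs, International Journal of Control 92 (2019).

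[12] L. S. Pontryagin, Les jeux différentiels linéaires, Actes du Congrès International des Mathématiciens 1970, Tome 1, 163–171.

[13] J. E. Littlewood, A Mathematician's Miscellany, Methuen, London, 1953.

[14] T. Hu, Z. Lin, Control Systems with Actuator Saturation: Analysis and Design, Birkhäuser, Boston, 2001.

[15] B. Zhou, G. Duan, Z. Lin, A parametric Lyapunov equation approach to the design of low gain feedback, IEEE Transactions on Automatic Control 53 (2008) 1548–1554.

[16] M. L. J. Hautus, Strong detectability and observers, Linear Algebra and its Applications 50 (1983) 353–368.

[17] H. L. Trentelman, A. A. Stoorvogel, M. Hautus, Control Theory for Linear Systems, Springer, London, 2001.

[18] A. Saberi, Z. Lin, A. R. Teel, Control of linear systems with saturating actuators, IEEE Transactions on Automatic Control 41 (1996) 368–378.
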